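# Beyond the LP Bound: Exact Rates and Exactly Optimal Policies for Finite Horizon Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

For regular finite horizon restless bandits with $N$ arms, Gast, Gaujal and Yan proved that their LP-regular policy is within $C_1e^{-C_2N}$ of a linear programming (LP) upper bound. We compare policies with the true optimum instead. When all transition probabilities are positive, we show that the optimality gap of the LP-regular policy is exponentially smaller than the error of the LP bound itself. For almost every regular model we determine the *exact exponent* of this gap. For every regular model, we construct an *exactly optimal* policy whose expected computation is bounded in $N$. Finally, we obtain an exponential rate on an open class of degenerate models, where the best known rate was $\tilde{\mathcal O}(1/N)$.

## 1 Introduction

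A restless bandit consists of $N$ Markovian arms, of which $\alpha N$ must be activated at each epoch [14]. With identical arms on $d$ states, dynamic programming takes $N^{\Theta(d)}$ operations. The usual alternative is to impose the budget only in expectation. This gives a linear program, whose value $V_{\rm rel}$ bounds the optimal reward per arm $V^{(N)}_{\rm opt}$ and whose solution suggests a policy.

The main theorem of Gast, Gaujal and Yan [6, Theorem 1] states that, for a *regular* model, their LP-regular policy satisfies $V_{\rm rel}-V^{(N)}_{\rm reg}\le C_1e^{-C_2N}$. This quantity is the sum of two nonnegative terms:
$$V_{\rm rel}-V^{(N)}_{\rm reg}=\big(V_{\rm rel}-V^{(N)}_{\rm opt}\big)+\big(V^{(N)}_{\rm opt}-V^{(N)}_{\rm reg}\big).$$
The first is the *relaxation gap*. Only the second, the *optimality gap*, measures the quality of the policy. No comparison with $V_{\rm rel}$, for any policy, can certify an optimality gap below the relaxation gap. Our three contributions go below it.

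1. For every regular model with positive transition probabilities, the optimality gap of LP-regular is exponentially smaller than the relaxation gap. For almost every such model it equals $e^{-N(J_{\rm opt}+o(1))}$, where $J_{\rm opt}$ is given by a finite-dimensional variational formula (Theorem 1).
2. Under the hypothesis of [6, Theorem 1] alone, the gap can be reduced to zero. The LP-certified policy is optimal for every $N$, and its expected number of operations is bounded in $N$ (Theorem 2).
3. An exponential rate does not require non-degeneracy. The LP-hedging policy attains one in time $\mathcal O(N^3)$ on an open class of models whose relaxation gap is of order $1/\sqrt N$ (Theorem 3).

### 1.1 Related work

Hu and Frazier [10] proved asymptotic optimality of a finite horizon index policy, and Brown and Smith [1] obtained the rate $\mathcal O(1/\sqrt N)$. A model is *non-degenerate* if some LP solution uses both actions in some state at every epoch. Under this condition, Zhang and Frazier [13] obtained $\mathcal O(1/N)$ and Gast, Gaujal and Yan [7] obtained an exponential rate. See [2] for several resources and [8, 9] for the average reward criterion. These rates are all proved by comparison with a relaxation.

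For degenerate models with a unique LP solution, Yan, Wang and Ying [12] compare with the true optimum and reach $\tilde{\mathcal O}(1/N)$ by a Gaussian correction. The hedge in Theorem 3 is an exact, integer version of their correction. Fu, Moran and Niño-Mora [5] prove exponential concentration without non-degeneracy. Their result concerns deviations of a fixed size, not the expected gap.

Two ideas come from other areas. Shapiro and Homem-de-Mello [11] showed that sampling recovers a sharp polyhedral optimum exactly, except with exponentially small probability. Combining a fast certificate with a rarely used exhaustive method is a classical route to small expected running time [4].

## 2 Model description

We use the finite horizon restless bandit (FHRB) of [6]. There are $d\ge2$ states and epochs $t=0,\dots,T-1$, with $T\ge2$. An arm in state $s$ under action $a\in\{0,1\}$ earns $R^a_s\in[-1,1]$. It then moves according to the row $P^a_s$ of a stochastic matrix $P^a$, independently of the other arms. At each epoch exactly $\alpha N$ arms receive action $1$, where $0<\alpha<1$.

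The initial distribution is $m\in\Delta^d$, and $N$ ranges over the integers for which $\alpha N$ and $Nm$ are integral. The model is *positive* if $p:=\min P^a_{s,s'}>0$.

For $\mu\in\mathbb R_+^d$, write $\mu(D)=\sum_{s\in D}\mu_s$ and $|\mu|=\sum_s\mu_s$. Set
$$\mathcal Y(\mu)=\Big\{y\ge0:\ y_{s,0}+y_{s,1}=\mu_s\ \forall s,\ \sum_sy_{s,1}=\alpha|\mu|\Big\},\qquad \phi(y)=\sum_{s,a}y_{s,a}P^a_s .$$
The state of the system is a vector $x$ of counts with $|x|=N$. An action is an integer point $y\in\mathcal Y(x)$, and $X_y$ denotes the resulting random state. The Bellman equations are
$$U_T=0,\qquad G_t(y)=R\cdot y+\mathbb E\,U_{t+1}(X_y),\qquad U_t(x)=\max_{y\in\mathcal Y(x)\cap\mathbb Z^{2d}}G_t(y),$$
and $V^{(N)}_{\rm opt}=U_0(Nm)/N$.

Let $\rho_t(x,y)=U_t(x)-G_t(y)\in[0,2TN]$. If a policy with value $V^{(N)}$ per arm generates states $X(t)$ and actions $Y(t)$, telescoping gives
$$N\big(V^{(N)}_{\rm opt}-V^{(N)}\big)=\sum_t\mathbb E\,\rho_t(X(t),Y(t)).\tag{1}$$
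We write $M(t)=X(t)/N$.

## 3 LP-based indexes and losses

The relaxed problem started from $\mu$ at epoch $t$ has value
$$v_t(\mu)=\max_{y\in\mathcal Y(\mu)}\big\{R\cdot y+v_{t+1}(\phi(y))\big\},\qquad v_T=0.\tag{2}$$
The function $v_t$ is concave, piecewise linear and positively homogeneous, and $V_{\rm rel}=v_0(m)$. Fix an optimal solution $(m^*(t),y^*(t))$ and optimal multipliers $\gamma_t$ of the budget constraints.

Let $Q_{s,a}(t)$ be the Q-values of one arm with rewards $R^a_s+a\gamma_t$. The LP-index of [6] is $I_s(t)=Q_{s,1}(t)-Q_{s,0}(t)$. Put $w_T=0$ and
$$w_t(s)=\max_aQ_{s,a}(t)-\alpha\sum_{j\ge t}\gamma_j,\qquad \ell_t(y)=\sum_s\big(I_s(t)^+y_{s,0}+I_s(t)^-y_{s,1}\big)\ge0 .$$
We call $\ell_t$ the *loss*. The definition of the Q-values gives the usual Lagrangian identity
$$R\cdot y+\phi(y)\cdot w_{t+1}=\mu\cdot w_t-\ell_t(y)\qquad(y\in\mathcal Y(\mu)).\tag{3}$$
Thus, in both the relaxed and the stochastic system, the expected reward from $(t,\mu)$ is $\mu\cdot w_t$ minus the expected total loss. By strong duality, $V_{\rm rel}=m\cdot w_0$ and $y^*$ has zero loss.

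Let $\succ_t$ order the states by decreasing index, with a fixed rule for ties. The *LP-regular policy* spends the budget in this order. Its action $\pi_t(\mu)$ minimizes $\ell_t$ on $\mathcal Y(\mu)$. Its mean dynamics $f_t=\phi\circ\pi_t$ is Lipschitz, and its value in the relaxed system is
$$\bar v_t(\mu)=R\cdot\pi_t(\mu)+\bar v_{t+1}(f_t(\mu)),\qquad\bar v_T=0.$$

For a state $k$, let $H_{t,k}=\{s:s\succ_tk\}$ and
$$Z_{t,k}=\{\mu\in\Delta^d:\ \mu(H_{t,k})\le\alpha\le\mu(H_{t,k})+\mu_k\}.$$
On $Z_{t,k}$ we have $f_t(\mu)=\mu A_{t,k}$ and $R\cdot\pi_t(\mu)=\mu\cdot r_{t,k}$. With $a=\mathbf 1_{\{s\succ_tk\}}$, row $s$ of $A_{t,k}$ and entry $s$ of $r_{t,k}$ are
$$P^a_s+(\alpha-a)(P^1_k-P^0_k)\qquad\text{and}\qquad R^a_s+(\alpha-a)(R^1_k-R^0_k).$$

Following [6], the model is *regular* if at each epoch exactly one state $k_t$ has index zero, and $\varepsilon:=\min_{t,a}y^*_{k_t,a}(t)>0$. We then write $H_t,Z_t,A_t$ for the objects attached to $k_t$. Let $\delta$ and $\bar I$ be the smallest and largest nonzero values of $|I_s(t)|$. For a regular model:

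- For $\mu\in\Delta^d$, the set $\mathcal Y(\mu)$ contains an action of zero loss if and only if $\mu\in Z_t$. In that case $\pi_t(\mu)$ is the only one.
- The point $m^*(t)$ satisfies both inequalities of $Z_t$ with slack at least $\varepsilon$.
- The loss of an integer action is either $0$ or in $[\delta,\bar IN]$.

## 4 Exact convergence rate of the LP-regular policy

Consider a positive model. For $y\in\Delta^{2d}$ and $\nu\in\Delta^d$, let
$$L(y,\nu)=\min_n\sum_{s,a,s'}n_{s,a,s'}\log\frac{n_{s,a,s'}}{y_{s,a}P^a_{s,s'}},$$
where $n\ge0$ has marginals $\sum_{s'}n_{s,a,s'}=y_{s,a}$ and $\sum_{s,a}n_{s,a,s'}=\nu_{s'}$. A *path* is a sequence $\boldsymbol\mu=(\mu(0),\dots,\mu(T-1))$ in $\Delta^d$ with $\mu(0)=m$. Its *cost* is
$$S(\boldsymbol\mu)=\sum_{t=0}^{T-2}L\big(\pi_t(\mu(t)),\mu(t+1)\big).$$
Let $B_t=\{\mu\in\Delta^d:\bar v_t(\mu)<v_t(\mu)\}$ be the set from which LP-regular fails to solve the relaxed problem. With $\inf\emptyset=\infty$, define
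$$J_{\rm rel}=\inf\{S(\boldsymbol\mu):\mu(t)\notin Z_t\text{ for some }t\},\qquad J_{\rm opt}=\inf\{S(\boldsymbol\mu):\mu(t)\in B_t\text{ for some }t\}.$$

The exact rate needs a general position assumption. For a sequence of states $\kappa=(\kappa_t,\dots,\kappa_{T-1})$, define the *cell*
$$Z^\kappa_t=\{\mu\in\Delta^d:\ \mu A_{t,\kappa_t}\cdots A_{j-1,\kappa_{j-1}}\in Z_{j,\kappa_j}\text{ for }t\le j<T\}.$$
On this polytope $\bar v_t(\mu)=\mu\cdot g^\kappa_t$, where $g_T^\kappa=0$ and $g^\kappa_j=r_{j,\kappa_j}+A_{j,\kappa_j}g^\kappa_{j+1}$. For $g\in\mathbb R^d$, let
$$\iota_s(g)=R^1_s-R^0_s+(P^1_s-P^0_s)\cdot g .$$
In this notation, $I_s(t)=\iota_s(w_{t+1})+\gamma_t$.

**Definition 1 (Generic model).** *A positive model is generic if, for all $t$ and $\kappa$:*

- *(G1) If $Z^\kappa_t$ is nonempty, it has a point with positive coordinates at which all its inequalities are strict.*
- *(G2) The $d$ numbers $\iota_s(g^\kappa_{t+1})$ are distinct.*

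**Theorem 1.**

*(a) For every positive regular FHRB, $0<J_{\rm rel}<\infty$ and $V_{\rm rel}-V^{(N)}_{\rm opt}=e^{-N(J_{\rm rel}+o(1))}$. Moreover, there is $\eta>0$ such that for all large $N$,*
$$V^{(N)}_{\rm opt}-V^{(N)}_{\rm reg}\le e^{-\eta N}\big(V_{\rm rel}-V^{(N)}_{\rm opt}\big).$$

*(b) For every generic regular FHRB,*
$$\lim_{N\to\infty}-\frac1N\log\big(V^{(N)}_{\rm opt}-V^{(N)}_{\rm reg}\big)=J_{\rm opt}>J_{\rm rel}.$$
*If $J_{\rm opt}=\infty$, then LP-regular is exactly optimal for all large $N$.*

*(c) Fix $d,T,\alpha$. Outside a closed Lebesgue-null set of parameters $(P^0,P^1,R^0,R^1)$, the model is generic for every choice of the orders $\succ_t$.*

*Sketch of proof.* The complete argument is in Appendix A.3. Leaving $Z_t$ creates a loss, but an optimal policy typically suffers the same loss. For LP-regular to err, either the mean dynamics must predict a later exit, or two exits must occur. Both events cost strictly more than $J_{\rm rel}$, which gives (a).

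For (b), we show that the expected marginal values of the $N$-arm problem converge to dual solutions of the relaxed problem. Since actions are integral, LP-regular then takes an exactly optimal action away from the sets $B_t$. Inside $B_t$, it loses a constant per arm. □

The proof also shows that the LP-update policy of [6] has exponent at least $J_{\rm opt}$ on generic regular models.

## 5 Two improved policies

### 5.1 The LP-certified policy

Here the model is regular, and need not be positive or generic. For $t\le j<T$ and $D\in\{H_j,H_j\cup\{k_j\}\}$, let
$$b^{j,D}_t=A_t\cdots A_{j-1}\mathbf 1_D,\qquad F_t^{j,D}=(M(t)-m^*(t))\cdot b^{j,D}_t .$$
Thus $F^{j,D}_t$ forecasts the deviation of the mass of $D$ at epoch $j$. With $\operatorname{osc}b=\max_sb_s-\min_sb_s$, put
$$\omega=\max_{j,D}\sum_{t=1}^j\big(\operatorname{osc}b_t^{j,D}\big)^2,\qquad q_N=4Te^{-N\varepsilon^2/(2\omega)} .$$
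Fix $N_0$ such that $T\bar INq_N<\delta$ for all $N\ge N_0$.

**Definition 2 (The LP-certified policy).** *The test at epoch $t$ succeeds if $N\ge N_0$ and $|F^{j,D}_t|\le\varepsilon/2$ for all $j\ge t$ and both sets $D$. The policy plays the LP-regular action as long as the test succeeds. At the first failure it solves the Bellman equations, and it follows their solution from then on.*

We count arithmetic operations and comparisons, given the LP solution and the observed counts.

**Theorem 2.** *For every regular FHRB and every $N$, the LP-certified policy has value $V^{(N)}_{\rm opt}$. For $N\ge N_0$, all tests succeed with probability at least $1-q_N$, and the expected number of operations is*
$$\mathcal O\big(T^2d^2+q_N\,Td\,(N+1)^{3d+1}\big).$$
*This is bounded in $N$, and its second term vanishes exponentially fast.*

*Sketch of proof.* When the test succeeds, the expected future loss of LP-regular, summed over all arms, is below $\delta$. Any other action loses at least $\delta$ immediately. Appendix A.4 gives the details. □

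The guarantee concerns expected time. The worst case remains that of dynamic programming.

### 5.2 The LP-hedging policy

A positive model is *once degenerate* if there is $\tau\le T-2$ such that:

- every epoch other than $\tau$ and $\tau+1$ satisfies the regularity condition;
- at epoch $\tau$, exactly two states $i,i'$ have index zero, and $y^*(\tau)$ uses both actions in each of them;
- at epoch $\tau+1$, the indexes are distinct and nonzero;
- $\beta_i\ne\beta_{i'}$, where $\beta_s=P^1_s(H)-P^0_s(H)$ and $H=\{s:I_s(\tau+1)>0\}$.

The LP solution then splits the budget between $i$ and $i'$ so that $m^*(\tau+1)(H)=\alpha$. This class contains the example of [12, Section 3.3], on which a large family of LP-based policies has optimality gap $\Theta(1/\sqrt N)$. Define
$$\psi(z)=z^+\min_{s\in H}I_s(\tau+1)+z^-\min_{s\notin H}|I_s(\tau+1)|,\qquad\Psi(y)=\mathbb E\,\psi\big(X_y(H)-\alpha N\big).$$

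**Definition 3 (The LP-hedging policy).** *At epoch $\tau$, the policy minimizes $\Psi$ among the integer actions of zero loss. If there is no such action, and at all other epochs, it plays the LP-regular action.*

There are at most $N+1$ candidates. For each one, $X_y(H)$ is a sum of $N$ independent Bernoulli variables, whose law takes $\mathcal O(N^2)$ operations to compute. The hedge therefore costs $\mathcal O(N^3+d^2)$.

**Theorem 3.** *Once degenerate models form an open set of parameters $(P^0,P^1,R^0,R^1)$. For each of them there are $c,C>0$ such that, for all large $N$,*
$$V^{(N)}_{\rm opt}-V^{(N)}_{\rm hedge}\le Ce^{-cN},\qquad\text{whereas}\qquad V_{\rm rel}-V^{(N)}_{\rm opt}\ge\frac c{\sqrt N}.$$

*Sketch of proof.* Convergence of the marginal values forces every optimal action near $m^*(t)$ to minimize the current loss. Only the split between $i$ and $i'$ remains to be chosen, and $\Psi$ evaluates it up to an exponentially small error. See Appendix A.5. □

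## 6 A worked example

Take $T=3$, $\alpha=1/2$, $m=(1,0)$, $R^1=(1,0)$, $R^0=(1/2,0)$ and
$$P^0=\begin{pmatrix}0.8&0.2\\0.1&0.9\end{pmatrix},\qquad P^1=\begin{pmatrix}0.8&0.2\\0.7&0.3\end{pmatrix}.$$
Identify a distribution with the mass $u$ of state 1. Here $\iota_1(g)-\iota_2(g)=0.5-0.6(g_1-g_2)$. The orders $2\succ_01$, $1\succ_12$ and $1\succ_22$ give
$$f_0(u)=\min(0.4+0.7u,\ 0.7+0.1u),\qquad f_1(u)=\max(0.4+0.1u,\ 0.1+0.7u).$$
The resulting trajectory is $1,\ 0.8,\ 0.66$. It has zero loss for the multipliers that make the index of state 1 vanish, so it is optimal and the model is regular.

The slopes of $\bar v_2$ are $1$ and $0.5$, and those of $\bar v_1$ are $1.1$, $1.2$ and $0.85$. The one empty cell at epoch 1 has slope $1.05$. None of these equals $5/6$, so (G2) holds. The cells are intervals separated by $1/7,\ 12/49,\ 1/2$ at epoch 0, by $1/2,\ 4/7$ at epoch 1, and by $1/2$ at epoch 2. Hence (G1) holds.

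We have $B_2=\emptyset$ and $B_1=(0,4/7)$. Writing $\mathrm{kl}$ for binary relative entropy,
$$J_{\rm opt}=\mathrm{kl}(4/7,\,0.8)\approx0.134 .$$
The path $1,\ 0.7,\ 0.5$ gives
$$J_{\rm rel}\le\mathrm{kl}(0.7,0.8)+0.7\,\mathrm{kl}(0.68,0.8)+0.3\,\mathrm{kl}(0.08,0.1)<0.057 .$$
For large $N$, the optimality gap is therefore positive but smaller than the *square* of the relaxation gap.

## 7 Conclusion and future work

On positive regular models, almost all the distance between LP-regular and the LP bound is an error of the bound. We identified the exponent of the remaining part for almost every model, and removed that part at bounded expected cost. Our results leave open the exact exponent for sparse transition matrices, and exponential rates for efficient policies on general degenerate models.

## A Proofs of the theorems

### A.1 Notations

Norms are $L_1$ norms. The constants $c,C>0$ do not depend on $N$ and may change from line to line. We write $\mathbb Z^d_0$ for the integer vectors of sum zero.

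For a concave, piecewise linear, positively homogeneous function $h$ on $\mathbb R_+^d$, let
$$\partial h(\mu)=\{g:\ \mu\cdot g=h(\mu),\ \ \nu\cdot g\ge h(\nu)\text{ for all }\nu\ge0\}.$$
This set is nonempty, convex and compact when $\mu$ has positive coordinates.

An action $y\in\mathcal Y(\mu)$ *follows* $g$ if $\iota_s(g)\le\iota_{s'}(g)$ whenever $y_{s,0}>0$ and $y_{s',1}>0$. Equivalently, $y$ maximizes $R\cdot y+\phi(y)\cdot g$ on $\mathcal Y(\mu)$. By (3), following $w_{t+1}$ means minimizing $\ell_t$.

### A.2 Three technical lemmas

#### A.2.1 Small future losses

Let $\Lambda_t(x)$ be the expected total loss of LP-regular at the epochs after $t$, starting from the counts $x$ at epoch $t$.

**Lemma 4.** *In a regular model, $\rho_t(x,\pi_t(x))\le\Lambda_t(x)$. If $x/N\in Z_t$ and $\Lambda_t(x)<\delta$, then $\pi_t(x)$ is the only optimal action.*

*Proof.* By (3), $G_t(y)\le x\cdot w_t-\ell_t(y)$ for every action $y$, while
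$$G_t(\pi_t(x))\ge x\cdot w_t-\ell_t(\pi_t(x))-\Lambda_t(x).$$
The first claim follows because $\pi_t(x)$ minimizes $\ell_t$. If $x/N\in Z_t$, then $\pi_t(x)$ has zero loss and every other integer action loses at least $\delta$. This gives the second claim. □

#### A.2.2 Large deviations

The next lemma is a standard application of the method of types [3, Section 2.1].

**Lemma 5.** *In a positive model, $L$ is continuous, nonnegative and jointly convex, and it vanishes exactly when $\nu=\phi(y)$. If $\|\nu-\phi(y)\|\le p$, then*
$$L(y,\nu)\le\|\nu-\phi(y)\|^2/p.\tag{4}$$
*Under LP-regular, every set $E$ of paths satisfies $\mathbb P(M\in E)\le e^{-N(\inf_ES+o(1))}$, with equality if $E$ is nonempty and relatively open.*

*Proof.* Regard the objective defining $L$ as a function $\Phi(n)$ of $n$ alone, with $y$ its marginal. It is convex by joint convexity of relative entropy, and continuous because $p>0$. It is nonnegative, and vanishes only when $n_{s,a,s'}=y_{s,a}P^a_{s,s'}$.

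The marginals of an array can be changed from $(y,\nu)$ to $(y',\nu')$ by moving the array a distance at most $\|y-y'\|+\|\nu-\nu'\|$. The first assertions follow. For (4), use the rows $P^a_s+\nu-\phi(y)$ and bound relative entropy by the $\chi^2$ divergence.

Given an integer action $Ny$, each feasible empirical transition array $n$ has probability $e^{-N\Phi(n)+\mathcal O(\log N)}$, uniformly. There are polynomially many such arrays. A real matrix with integer row and column sums can be rounded entrywise while keeping those sums. Hence each lattice path has probability $e^{-N(S(\boldsymbol\mu)+o(1))}$, uniformly.

Summing over the polynomially many lattice paths gives the upper bound. Continuity of $S$ gives the lower bound for open sets. □

#### A.2.3 Optimal actions follow a dual solution

This lemma does not assume regularity. The index $N$ may run through any infinite set of admissible values.

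**Lemma 6.** *In a positive model, let $x^N/N\to\mu$, and let $y^N$ be an optimal action in state $x^N$ at epoch $t$. Then $U_t(x^N)/N\to v_t(\mu)$. Moreover, along a subsequence, $y^N/N$ converges to a maximizer $y$ of (2), and all the $y^N$ follow one vector $g\in\partial v_{t+1}(\phi(y))$.*

*Proof.* **Step 1: two estimates.** Changing the state of one arm changes $U_t$ by at most $2T$. To see this, keep the action of that arm, couple the other arms, and use backward induction. We extend $U_t$ to all integer vectors of sum $N$ with the same Lipschitz constant.

Next, let $X$ count the next states of $n$ arms with arbitrary states and actions. For fixed $z\in\mathbb Z^d_0$,
$$d_{\rm TV}(X+z,X)\to0\quad\text{uniformly as }n\to\infty.\tag{5}$$
Indeed, each transition can be generated by choosing a uniform state with probability $dp$, and using a residual law otherwise. Condition on which arms choose uniformly and on the moves of the others. Then $X$ is a constant plus a uniform multinomial vector with $n'$ trials, where $n'\to\infty$ in probability. The ratio of the multinomial probabilities at $u+z$ and at $u$ tends to 1, uniformly for $u$ within $(n')^{2/3}$ of the mean. This proves (5).

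**Step 2: the induction.** We prove the lemma by backward induction, together with the following claim. If $\mu$ has positive coordinates and $z\in\mathbb Z_0^d$, then
$$\liminf_N\big[U_t(x^N+z)-U_t(x^N)\big]\ge\min_{g'\in\partial v_t(\mu)}z\cdot g'.\tag{6}$$
Both (6) and the convergence of values are trivial at $t=T$. Assume them at $t+1$. Since they hold for all sequences, they hold up to any prescribed error on a neighborhood of the limit point, for large $N$. At epoch $t$, it suffices to prove them along a subsequence of any given sequence.

Take a subsequence with $y^N/N\to y$. Put $X^N=X_{y^N}$ and $\nu=\phi(y)$. Then $\nu$ has positive coordinates and $X^N/N\to\nu$ in probability. Define
$$D_N(z)=\mathbb E\big[U_{t+1}(X^N+z)-U_{t+1}(X^N)\big].$$
For fixed $z$, the function $U_{t+1}(\cdot+z)-U_{t+1}(\cdot)$ is bounded uniformly in $N$. So (5) gives
$$D_N(z+z')-D_N(z)-D_N(z')\to0.$$
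Along a further subsequence, there is therefore a vector $g$ with $D_N(z)\to z\cdot g$ for all $z\in\mathbb Z^d_0$.

By (6) at $t+1$, we have $z\cdot g\ge\min_{g'\in\partial v_{t+1}(\nu)}z\cdot g'$. Scaling and density extend this to all real $z$ of sum zero. By separation, $g\in\partial v_{t+1}(\nu)+\mathbb R\mathbf 1$. After adding a constant to $g$, we may assume that $g\in\partial v_{t+1}(\nu)$.

**Step 3: bounded changes of action.** Fix $e\in\mathbb Z^{2d}$ of sum zero. Along the $N$ for which $y^N+e\ge0$, we claim that
$$G_t(y^N+e)-G_t(y^N)\to R\cdot e+\phi(e)\cdot g.\tag{7}$$
Write the two next states as $X^\circ+\xi$ and $X^\circ+\xi'$, where $X^\circ$ comes from the $N-\mathcal O(1)$ common arms. The vectors $\xi,\xi'$ are independent of $X^\circ$ and have fixed laws of finite support.

For fixed values $\xi_0,\xi_0'$, estimate (5) shows that $X^\circ+\xi_0$ is within $o(1)$ of $X^N$ in total variation. Hence
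$$\mathbb E\big[U_{t+1}(X^\circ+\xi_0')-U_{t+1}(X^\circ+\xi_0)\big]=D_N(\xi'_0-\xi_0)+o(1).$$
Averaging proves (7), since $\mathbb E[\xi'-\xi]=\phi(e)$.

In particular, exchanging the actions of a passive arm in $s$ and an active arm in $s'$ changes $G_t$ by $\iota_s(g)-\iota_{s'}(g)+o(1)$. As $y^N$ is optimal, it follows $g$ for all large $N$.

**Step 4: closing the induction.** Let
$$h(\mu')=\max_{y'\in\mathcal Y(\mu')}\{R\cdot y'+\phi(y')\cdot g\}.$$
By LP duality, $h$ is a minimum of finitely many linear forms. Since $g\in\partial v_{t+1}(\nu)$, we have $h\ge v_t$. The limit $y$ follows $g$, so
$$h(\mu)=R\cdot y+v_{t+1}(\nu)\le v_t(\mu).$$
Thus $y$ maximizes (2), $h(\mu)=v_t(\mu)$, and $\partial h(\mu)\subset\partial v_t(\mu)$. The induction hypothesis also gives $U_t(x^N)/N\to R\cdot y+v_{t+1}(\nu)=v_t(\mu)$.

To prove (6), transform $x^N$ into $x^N+z$ one arm at a time. After each move, at most one exchange of actions restores the property of following $g$. This gives an action $y^N+e^N$ for $x^N+z$ that follows $g$, with $e^N$ bounded. Along a subsequence $e^N$ is constant, and (7) yields
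$$U_t(x^N+z)-U_t(x^N)\ge h(x^N+z)-h(x^N)-o(1).$$
For large $N$, a linear form $g'$ that attains $h$ at $x^N+z$ also attains it at $\mu$. Then $g'\in\partial v_t(\mu)$ and $h(x^N+z)-h(x^N)\ge z\cdot g'$. This proves (6). □

### A.3 Proof of Theorem 1

Call a step of a path *free* if $\mu(t+1)=f_t(\mu(t))$. By Lemma 5, these are exactly the steps of zero cost. Any initial segment of a path can be completed by free steps. For $0\le J<\infty$, define the compact set
$$K_t(J)=\{\mu(t):S(\boldsymbol\mu)\le J\}.$$

#### A.3.1 Part (a)

Let $Z_t^\circ$ be the subset of $Z_t$ where both inequalities are strict. Its complement in $\Delta^d$ is the closure of the complement of $Z_t$. Also, $m\in Z_0^\circ$. Hence $J_{\rm rel}$ is the minimum cost of a path with $\mu(t)\notin Z_t^\circ$ for some $t\ge1$.

Such paths exist because $d,T\ge2$. The only path of zero cost is $m^*$, which is not one of them. So $0<J_{\rm rel}<\infty$.

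The total loss of LP-regular is zero if $M(t)\in Z_t$ for all $t$, and lies in $[\delta,T\bar IN]$ otherwise. By (3) and Lemma 5,
$$V_{\rm rel}-V^{(N)}_{\rm reg}=e^{-N(J_{\rm rel}+o(1))}.\tag{8}$$

Let $E$ be the compact set of paths for which there is $j\ge1$ with $\mu(j)\notin Z_j^\circ$ and at least one of the following holds:

1. the step into epoch $j$ is free;
2. $\mu(t)\notin Z_t^\circ$ for some $t<j$.

We claim that every $\boldsymbol\mu\in E$ satisfies $S(\boldsymbol\mu)>J_{\rm rel}$. We already know that $S(\boldsymbol\mu)\ge J_{\rm rel}>0$.

*Case 1.* Put $\mu^\theta(t)=(1-\theta)\mu(t)+\theta m^*(t)$ for small $\theta>0$. The map $\pi_t$ is affine on $Z_t$ and $L$ is convex. So whenever $\mu(t)\in Z_t$, the step of $\boldsymbol\mu^\theta$ out of epoch $t$ costs at most $1-\theta$ times the corresponding step of $\boldsymbol\mu$.

Suppose there is a first epoch $j'\le j$ with $\mu(j')\notin Z_{j'}$. Then $\mu^\theta(j')\notin Z_{j'}$ for small $\theta$, and $J_{\rm rel}\le(1-\theta)S(\boldsymbol\mu)$.

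Otherwise, follow $\boldsymbol\mu^\theta$ up to epoch $j-1$ and then move to $\mu(j)$. The point $f_{j-1}(\mu^\theta(j-1))=\mu^\theta(j)$ is within $2\theta$ of $\mu(j)$. By (4), for small $\theta$,
$$J_{\rm rel}\le(1-\theta)S(\boldsymbol\mu)+4\theta^2/p<S(\boldsymbol\mu).$$

*Case 2.* The steps up to epoch $t$ already cost at least $J_{\rm rel}$. Either the step into $j$ adds a positive cost, or Case 1 applies. This proves the claim.

By compactness, we can choose a finite $J$ with $J_{\rm rel}<J<\inf_ES$. The free continuation of any point of $K_t(J)$ lies in $Z_j^\circ$ for all $j>t$. Otherwise we would obtain a path in $E$ of cost at most $J$.

By compactness again, the slack in these inequalities is uniform. Since the maps $f_j$ are Lipschitz, Hoeffding's inequality at each transition gives $\Lambda_t(x)\le CNe^{-cN}$ whenever $x/N\in K_t(J)$. For large $N$ this is less than $\delta$, so Lemma 4 gives, for every $x$,
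$$\rho_t(x,\pi_t(x))\le\Lambda_t(x)\big(\mathbf 1_{\{x/N\notin K_t(J)\}}+\mathbf 1_{\{x/N\notin Z_t\}}\big).$$
Take expectations at $x=X(t)$. The first term contributes at most $T\bar IN\,\mathbb P(S(M)>J)$. The second contributes at most $T\bar IN\,\mathbb P(M\in E)$, because a later loss requires a second exit. By (1) and Lemma 5,
$$V^{(N)}_{\rm opt}-V^{(N)}_{\rm reg}\le e^{-N(J+o(1))}.$$
Since $J>J_{\rm rel}$, this and (8) prove (a). □

#### A.3.2 Part (b)

Write $\overline B_t$ for the closure of $B_t$, with $B_T=\emptyset$.

**Lemma 7.** *In a generic model, suppose that $\mu\notin\overline B_t$ and $f_t(\mu)\notin\overline B_{t+1}$. Then $\pi_t(\mu)$ is the only maximizer of (2). Moreover, there is a neighborhood of $\mu$ such that, for all large $N$, $\pi_t(x)$ is the only optimal action whenever $x/N$ lies in that neighborhood.*

*Proof.* The sequences $\kappa$ with $\mu\in Z_t^\kappa$ form a product $\mathcal K_0\times\mathcal K_1$. Here $\mathcal K_0=\{k:\mu\in Z_{t,k}\}$, and $\mathcal K_1$ lists the cells at epoch $t+1$ that contain $f_t(\mu)$.

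Fix such a $\kappa$, and put $k=\kappa_t$ and $g=g^\kappa_{t+1}$. By (G1) and convexity, there are points $\mu'\in Z_t^\kappa$ arbitrarily close to $\mu$, with positive coordinates and all inequalities strict. For $\mu'$ close enough, $v_t(\mu')=\bar v_t(\mu')$, and
$$v_{t+1}(\nu)=\bar v_{t+1}(\nu)=\nu\cdot g\quad\text{for }\nu\text{ near }f_t(\mu').$$
So $\pi_t(\mu')$ is a local maximizer of $R\cdot y+\phi(y)\cdot g$. It uses both actions in state $k$, and every state has positive mass. Exchanging a small amount of activation between $s$ and $k$, and using (G2) for strictness, gives
$$\iota_s(g)>\iota_k(g)\ \text{ if }s\succ_tk,\qquad\iota_s(g)<\iota_k(g)\ \text{ if }k\succ_ts.\tag{9}$$
By the product structure, (9) holds for every $k\in\mathcal K_0$ and every $g$ in the convex hull $\Gamma$ of $\{g^\kappa_{t+1}:\kappa\in\mathcal K_1\}$.

Every $\mu'$ near $\mu$ belongs to $Z_{t,k}$ for some $k\in\mathcal K_0$. By (9), for each $g\in\Gamma$, the only element of $\mathcal Y(\mu')$ that follows $g$ is $\pi_t(\mu')$.

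Similarly, every point $\nu$ near $f_t(\mu)$ belongs to a cell of $\mathcal K_1$. Hence $v_{t+1}(\nu)\ge\min_{g\in\Gamma}\nu\cdot g$ near $f_t(\mu)$, and all these linear forms equal $v_{t+1}$ at $f_t(\mu)$. This point has positive coordinates, so homogeneity and separation give
$$\partial v_{t+1}(f_t(\mu))\subset\Gamma.$$

Choose $g\in\partial v_{t+1}(f_t(\mu))$. For any $y\in\mathcal Y(\mu)$ other than $\pi_t(\mu)$,
$$R\cdot y+v_{t+1}(\phi(y))\le R\cdot y+\phi(y)\cdot g<R\cdot\pi_t(\mu)+v_{t+1}(f_t(\mu)).$$
This proves the first assertion.

If the second failed, there would be optimal actions $y^N\ne\pi_t(x^N)$ with $x^N/N\to\mu$. By Lemma 6 and the first assertion, infinitely many of them would follow some $g\in\partial v_{t+1}(f_t(\mu))\subset\Gamma$. This is a contradiction. □

*Upper bound.* Free trajectories starting near $m$ have zero loss, so $m\notin\overline B_0$. By continuity of $S$, any path that meets some $\overline B_t$ therefore costs at least $J_{\rm opt}$.

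Fix $0\le J<J_{\rm opt}$. Completing paths by free steps shows that every point of $K_t(J)$ satisfies the hypotheses of Lemma 7. By compactness, for large $N$ we have $\rho_t(x,\pi_t(x))=0$ whenever $x/N\in K_t(J)$. Hence (1) gives
$$V^{(N)}_{\rm opt}-V^{(N)}_{\rm reg}\le2T^2\,\mathbb P(S(M)>J)\le e^{-N(J+o(1))}.$$
Now let $J\uparrow J_{\rm opt}$. If $J_{\rm opt}=\infty$, take $J=\max S$, which is finite; the gap is then zero.

The LP-update policy plays a maximizer of (2). By Lemma 7 it agrees with LP-regular on $K_t(J)$, so it satisfies the same bound.

*Lower bound.* Take a path with $\mu(t)\in B_t$. Suppose that $x^N/N\to\mu(t)$. The optimal value per arm from $(t,x^N)$ tends to $v_t(\mu(t))$, by Lemma 6. The value of LP-regular tends to $\bar v_t(\mu(t))$, by the law of large numbers.

So there is an open neighborhood $O$ of $\mu(t)$ on which these two values differ by at least $c>0$, for large $N$. Consider the policy that plays LP-regular before epoch $t$ and optimally afterwards. Together with Lemma 5, it shows that
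$$V^{(N)}_{\rm opt}-V^{(N)}_{\rm reg}\ge c\,\mathbb P(M(t)\in O)\ge e^{-N(S(\boldsymbol\mu)+o(1))}.$$
Taking the infimum over paths identifies the limit as $J_{\rm opt}$. Part (a) then gives $J_{\rm opt}>J_{\rm rel}$. □

#### A.3.3 Part (c)

There are finitely many choices of orders, so we may fix one. We exclude the zero sets of finitely many nonzero polynomials, defined on the affine space of rewards and matrices with unit row sums. Positivity excludes only a closed null set.

For $s\neq s'$, the difference $\iota_s(g^\kappa_{t+1})-\iota_{s'}(g^\kappa_{t+1})$ is a polynomial. It is nonzero when $P^0=P^1$ and the numbers $R^1_s-R^0_s$ are distinct. This handles (G2).

Each inequality of a cell has the homogeneous form $\pm\mu\cdot b\ge0$, where
$$b=A_{t,\kappa_t}\cdots A_{j-1,\kappa_{j-1}}(\mathbf 1_D-\alpha\mathbf 1).$$
The matrices $A_{j,k}$ have unit row sums. So the inequality is always strict if $D$ is empty or contains all states, and we discard these cases.

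*Claim.* Take $r\le d$ of these vectors $b$, belonging to distinct epochs, and a set $W$ of $r$ coordinates. Their determinant $\det_W$ on these coordinates is a nonzero polynomial.

To prove the claim, set $P^0=P^1=P$. The vectors become $P^{n_i}h_i$, with $0\le n_1<\dots<n_r$. Each $h_i$ has no zero coordinate and is not proportional to $\mathbf 1$.

Let $P$ have an eigenbasis $e_1=\mathbf 1,e_2,\dots,e_d$, with eigenvalues $1,\lambda_2,\dots,\lambda_d$. Write $h_i=\sum_kh_{ik}e_k$. By multilinearity, the coefficient of $\lambda_2^{n_2}\cdots\lambda_r^{n_r}$ in the determinant is
$$h_{22}\cdots h_{rr}\,{\det}_W(\tilde h,e_2,\dots,e_r),\qquad\tilde h=\begin{cases}h_{11}\mathbf 1&\text{if }n_1>0,\\ h_1&\text{if }n_1=0.\end{cases}$$
By Cramer's rule, each $h_{ii}$ is a nonzero rational function of $e_2,\dots,e_d$. The last determinant is also nonzero for a general choice of these vectors, since $\tilde h$ then has no zero coordinate. This proves the claim.

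Now suppose that none of these determinants vanishes. Let $\mu\in Z_t^\kappa$ have support $W$. The two slacks at epoch $j$ add up to the mass of $\kappa_j$, which is positive for $j>t$. Thus at most one inequality per epoch is tight, except possibly at epoch $t$ when $\mu_{\kappa_t}=0$. If both are tight there, keep only one of them.

The kept tight vectors, restricted to $W$, are orthogonal to $\mu$. By the claim, there are fewer than $|W|$ of them and they are independent on $W$. We can therefore choose $z$ with $z_s=1$ for $s\notin W$, on which every kept form $\pm z\cdot b$ equals $1/2$. The omitted form, if there is one, equals $z_{\kappa_t}-1/2=1/2$.

For small $\theta>0$, the normalization of $\mu+\theta z$ has positive coordinates and satisfies all the inequalities strictly. This proves (G1). □

### A.4 Proof of Theorem 2

For $N<N_0$ the policy solves the Bellman equations, so assume $N\ge N_0$. Run LP-regular from any epoch and state, and stop at the first epoch $t$ with $M(t)\notin Z_t$. Before stopping, and for $t<j$,
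$$F^{j,D}_{t+1}-F^{j,D}_t=\big(M(t+1)-M(t)A_t\big)\cdot b^{j,D}_{t+1}.$$
Given the past, this is a centered average of $N$ independent variables, each with range at most $\operatorname{osc}b^{j,D}_{t+1}$.

By Hoeffding's lemma and the maximal inequality for the exponential supermartingale, the stopped process moves more than $\varepsilon/2$ from its starting value with probability at most $2e^{-N\varepsilon^2/(2\omega)}$. There are $2T$ pairs $(j,D)$. So the probability that any of them moves this far is at most $q_N$.

*Optimality.* Suppose the test succeeds in state $x$ at epoch $t$. Its conditions for $j=t$ imply $x/N\in Z_t$. A first exit at an epoch $j>t$ requires $|F^{j,D}_j|>\varepsilon$ for some $D$, and hence a move larger than $\varepsilon/2$. Therefore
$$\Lambda_t(x)\le T\bar INq_N<\delta.$$
By Lemma 4, the LP-regular action is optimal. After a failed test, the actions are optimal by construction. Identity (1) now shows that the policy is optimal.

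*Running time.* All forecasts vanish at epoch 0, and the process is not stopped before the first failed test. So a test fails with probability at most $q_N$. Sorting the states, computing the vectors $b_t^{j,D}$ and running the tests takes $\mathcal O(T^2d^2)$ operations.

The Bellman equations involve at most $(N+1)^{2d}$ actions. For each action, the law of $X_y$ is obtained by multiplying $N$ linear generating polynomials, in $\mathcal O(Nd(N+1)^d)$ operations. Solving the equations therefore costs $\mathcal O(Td(N+1)^{3d+1})$, which gives the stated bound. □

### A.5 Proof of Theorem 3

**The relaxed problem near $m^*$.** Zero loss at epoch $\tau+1$ implies $m^*(\tau+1)(H)=\alpha$. Every $y\in\mathcal Y(\mu)$ satisfies
$$\ell_{\tau+1}(y)\ge\psi(\mu(H)-\alpha|\mu|).\tag{10}$$
Equality holds for $y=\pi_{\tau+1}(\mu)$ when $\mu$ is near $m^*(\tau+1)$, because that point has positive coordinates.

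For $\mu$ near $m^*(\tau)$, the actions of zero loss form a segment parametrized by $y_{i,1}$. Along it, $\phi(y)(H)$ has slope $\beta_i-\beta_{i'}\ne0$. Since $y^*(\tau)$ is interior to its segment, exactly one of these actions satisfies $\phi(y)(H)=\alpha|\mu|$, and it depends continuously on $\mu$.

Use this action at epoch $\tau$ and $\pi_t$ elsewhere. By (3) and (10), near $m^*(t)$ we obtain
$$v_t(\mu)=\mu\cdot w_t\quad(t\ne\tau+1),\qquad v_{\tau+1}(\mu)=\mu\cdot w_{\tau+1}-\psi(\mu(H)-\alpha|\mu|).\tag{11}$$
Any maximizer of (2) at $m^*(t)$ has zero current and future loss. It must therefore be $y^*(t)$.

**Optimal actions.** Let $x^N/N\to m^*(t)$, and let $y^N$ be optimal. By Lemma 6, $y^N/N\to y^*(t)$, and along a subsequence $y^N$ follows some $g\in\partial v_{t+1}(m^*(t+1))$. If $t\ne\tau$, then (11) gives $g=w_{t+1}$.

If $t=\tau$, then (11) gives $g=w_{\tau+1}-\theta(\mathbf 1_H-\alpha\mathbf 1)$ for some real $\theta$. For large $N$, the action $y^N$ uses both actions in $i$ and in $i'$. Hence
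$$0=\iota_i(g)-\iota_{i'}(g)=-\theta(\beta_i-\beta_{i'}),$$
and again $g=w_{t+1}$.

The sequences were arbitrary. So there is $r>0$ such that, for large $N$ and $\|x/N-m^*(t)\|\le r$, every optimal action minimizes $\ell_t$. For $t\ne\tau$, the only minimizer is $\pi_t(x)$. For $t=\tau$, the minimizers are the candidates of Definition 3.

**The hedge.** Let $x^N/N\to m^*(\tau)$. Let $y^N$ be optimal and let $\hat y^N$ be the action of LP-hedging. By Jensen's inequality,
$$\psi\big(\phi(\hat y^N)(H)-\alpha N\big)\le\Psi(\hat y^N)\le\Psi(y^N)=o(N).$$
Since $\beta_i\ne\beta_{i'}$, it follows that $\hat y^N/N\to y^*(\tau)$.

After decreasing $r$, the scaled action $\hat y/N$ is thus as close to $y^*(\tau)$ as we wish, whenever $N$ is large and $\|x/N-m^*(\tau)\|\le r$. Play $\hat y$ and continue with LP-regular. By Hoeffding's inequality, except with probability $Ce^{-cN}$, equality holds in (10) and all later losses vanish. Consequently
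$$G_\tau(\hat y)\ge x\cdot w_\tau-\Psi(\hat y)-CNe^{-cN}.$$
An optimal action $y$ is also a candidate. So (10) gives
$$U_\tau(x)\le x\cdot w_\tau-\Psi(y)\le x\cdot w_\tau-\Psi(\hat y).$$
Hence $\rho_\tau(x,\hat y)\le CNe^{-cN}$.

At every epoch, the scaled action of LP-hedging tends to $y^*(t)$ as $N\to\infty$ and $x/N\to m^*(t)$. Choose radii backward in time, and apply Hoeffding's inequality at each transition. This shows that $\|M(t)-m^*(t)\|\le r$ for all $t$, except with probability $Ce^{-cN}$. Identity (1) now gives the exponential bound.

**The relaxation gap.** Under any policy, given the history and the action at epoch $\tau$, the count $X(\tau+1)(H)$ is a sum of $N$ independent Bernoulli variables with parameters in $[p,1-p]$. By the Berry–Esseen theorem, its expected distance from $\alpha N$ is at least $c\sqrt N$ for large $N$. Equations (3) and (10) then give $V_{\rm rel}-V^{(N)}_{\rm opt}\ge c/\sqrt N$.

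**Openness.** Perturb the parameters slightly, and rebuild $y^*$ with the same orders and the split described above. Choose the multipliers backward in time as follows:

- at a regular epoch, $\gamma_t$ makes the index of $k_t$ vanish;
- $\gamma_{\tau+1}$ makes $I_i(\tau)=I_{i'}(\tau)$, which is possible because their difference has derivative $\beta_i-\beta_{i'}\neq0$ in $\gamma_{\tau+1}$;
- $\gamma_\tau$ makes these two indexes vanish.

All these choices are continuous in the parameters, so the strict inequalities persist. The new solution has zero loss, so it and the new multipliers are optimal. The perturbed model is therefore once degenerate. □
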